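# The order of the noises matters: minimax Laguerre estimation under additive and multiplicative errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative variable with unknown density $f$ goes through a finite sequence of independent additive and multiplicative noises, and $n$ copies of the output are observed. The noise laws are known. They belong to ordinary smooth classes which contain all Gamma laws (for additions) and all Beta laws (for multiplications). For every such sequence, we find the minimax $\mathbb L^2$-rate on Sobolev-Laguerre balls of index $s>1$, logarithms included, and show that a Laguerre projection estimator attains it. There are five regimes, and the order of the noises enters through a min-plus recursion. We compute the exact minimax constant in the central regime and determine when adaptation to $s$ costs a logarithm. As a consequence, for $U$ uniform, $V$ Gamma with shape $r$ and $s>\max(1,2-2r)$, the model $(X+V)U$ is asymptotically easier than $XU+V$ if $r<1/2$ and harder if $r>1/2$. It has a slower rate exactly when $r\ge3/2$.

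**Keywords.** Adaptation. Deconvolution. Laguerre basis. Minimax risk. Multiplicative censoring. Pinsker constant.

**MSC2020.** 62G07, 62C20.

## 1. Introduction

Let $X\ge0$ have an unknown density $f$, let $U$ be uniform on $[0,1]$, and let $V\ge0$ have a known density, the three variables being independent. Comte and Genon-Catalot (2017) estimate $f$ by Laguerre projection from a sample of $XU$, of $X+V$, or of one of the variables
$$W=(X+V)U,\qquad T=XU+V. \tag{1}$$
They point out that the two compositions differ, and build an estimator for each. Yet, when $V$ is Gamma with integer shape $r$, their Propositions 6.1 and 6.2 lead to the same bound $n^{-s/(s+2r+2)}$ on a Sobolev-Laguerre ball of index $s$. No lower bound is given for (1). This leaves open whether the estimators are optimal, and whether the order of the noises affects the difficulty of the problem.

We answer both questions. For $V$ Gamma with any shape $r>0$ and $s>\max(1,2-2r)$, the minimax rate is $n^{-s/(s+r+3/2)}$ for $T$. For $W$, it is
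$$n^{-s/(s+r+3/2)}\ \ (r<\tfrac32),\qquad (\log n/n)^{s/(s+3)}\ \ (r=\tfrac32),\qquad n^{-s/(s+2r)}\ \ (r>\tfrac32).$$
When the rates agree, the exact constants differ, except at $r=1/2$, where the ranking of the models is reversed. These facts are special cases of results on any finite number of noises, applied in any order, under the assumptions of Section 2.2.

Earlier work mostly concerns one type of noise. Laguerre deconvolution is studied by Vareschi (2015), Comte *et al.* (2017), Mabon (2017) and Dussap (2021). For multiplicative noise, Belomestny *et al.* (2016, 2017) use the Laguerre basis, while Belomestny and Goldenshluger (2020) and Brenner Miguel *et al.* (2021) obtain minimax rates on other classes by Mellin methods. Comte and Genon-Catalot (2018) reduce the Laguerre variance bounds under moment conditions. We know of no earlier minimax result for the compositions (1).

The difficulty is that additions and multiplications do not commute, so neither the Fourier nor the Mellin transform diagonalizes the problem. We instead follow localized oscillating functions through the successive noises, in the spirit of the atoms and molecules of Frazier and Jawerth (1990). The exact constant uses the filter of Pinsker (1980) and localized priors as in Golubev and Nussbaum (1990). The adaptation results use the ideas of Lepski (1990) and Brown and Low (1996).

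Section 2 describes the framework. Section 3 gives the estimator and the minimax results. Section 4 compares the orders, and Section 5 contains concluding remarks. Proofs are in Section 6, and the classical tools they use are stated in the Appendix.

## 2. About the spaces and the noises

### 2.1. Laguerre basis and Sobolev-Laguerre balls

Let $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, be the orthonormal Laguerre basis of $\mathbb L^2(\mathbb R^+)$. Write $a_j(h)=\langle h,\varphi_j\rangle$, $S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$, and
$$|h|_s^2=\sum_{j\ge0}j^sa_j^2(h),\qquad \mathcal F=\mathcal F_s(D)=\{f\text{ density on }\mathbb R^+:\ |f|_s^2\le D\}.$$
**Throughout, $s>1$ and $D>0$.** The density $f_0(x)=e^{-x}$ has $|f_0|_s=0$ and belongs to every ball.

### 2.2. Cascades

We call a density $v$ on $(0,\infty)$ *regular of order $r>0$* if:

- $v(\tau)=\tau^{r-1}v_0(\tau)$, where $v_0\in C^\infty[0,\infty)$, $v_0(0)>0$, and $v_0$ and all its derivatives decrease faster than any power;
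- its Laplace transform $\mathsf Lv(z)=\int e^{-z\tau}v(\tau)d\tau$ has no zero in $\operatorname{Re}z\ge0$.

We then put $c(v)=\Gamma(r)v_0(0)$. Two kinds of steps are allowed.

**(A)** An *additive step of order $r$* is $x\mapsto x+V$, where $V$ has a regular density $v$ of order $r$.

**(M)** A *multiplicative step of order $r$ and index $a>0$* is $x\mapsto xU$, where $-\log U$ has a positive regular density $v$ of order $r$. We also require that $v(\tau)\asymp e^{-a\tau}$ and $|v^{(l)}(\tau)|\le C_le^{-a\tau}$ for $\tau\ge1$ and all $l$, and that $\mathsf Lv$ has no zero in $\operatorname{Re}z>-a$.

A Gamma variable with shape $r$ satisfies (A). A $\mathrm{Beta}(a,r)$ variable satisfies (M), since then $\mathsf Lv(z)$ is proportional to $\Gamma(a+z)/\Gamma(a+r+z)$. The uniform law has $a=r=1$.

A *cascade* applies $d\ge1$ such steps successively to $X$, all noises being independent of each other and of $X$. Its output is $Y=AX+B$, with $A$ and $B$ dependent in general. We observe i.i.d. copies $Y_1,\dots,Y_n$ of $Y$, and study
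$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2 .$$

Let $r_i$ and $v_i$ be the order and the density of step $i$. Let $R$ be the sum of the additive orders and $k$ the sum of the multiplicative orders. The quantities
$$q=R+k+\tfrac12,\qquad \gamma=R-k+\tfrac12,\qquad c_\star=\prod_{i=1}^d c(v_i)$$
do not depend on the arrangement of the steps. The following pair does. Start from $(\alpha_0,\beta_0)=(1,0)$ and put
$$(\alpha_i,\beta_i)=\begin{cases}(\alpha_{i-1}+r_i,\ \beta_{i-1})&\text{for an additive step},\\ (\alpha_{i-1},\ \beta_{i-1})&\text{for a multiplicative step of index }a>\alpha_{i-1},\\ (a,\ \beta_{i-1}+1)&\text{for a multiplicative step of index }a=\alpha_{i-1},\\ (a,\ 0)&\text{for a multiplicative step of index }a<\alpha_{i-1}.\end{cases}\tag{2}$$
We write $(\alpha,\beta)=(\alpha_d,\beta_d)$. Lemma 6.2 shows that $\mathbb P_{f_0}(Y\le t)\asymp t^\alpha\log^\beta(1/t)$ as $t\to0$.

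## 3. Projection estimator and minimax risk

### 3.1. Projection estimator and upper risk bound

Let $w_i$ be the distribution supported in $[0,\infty)$ with Laplace transform $1/\mathsf Lv_i$. According to the type of step $i$, set
$$Q_i\psi(x)=\langle w_i,\ \tau\mapsto\psi(x+\tau)\rangle\qquad\text{or}\qquad Q_i\psi(x)=\langle w_i,\ \tau\mapsto\psi(xe^{-\tau})\rangle .$$
Section 6.3 shows that $Q_i$ preserves the space of smooth functions on $[0,\infty)$ such that $(1+x)^l\psi^{(l)}$ is bounded for all $l$. As $w_i\star v_i$ is the Dirac mass at $0$, the operator $Q=Q_d\cdots Q_1$ satisfies $\mathbb E[Q\psi(Y)\mid X]=\psi(X)$. We define
$$\hat f_m=\sum_{j<m}\hat a_j\varphi_j,\qquad \hat a_j=\frac1n\sum_{i=1}^nQ\varphi_j(Y_i).\tag{3}$$
For a uniform step, $Q_i\psi=(x\psi)'$. For an additive step, $Q_i$ inverts on $S_m$ the triangular map $\psi\mapsto\mathbb E\psi(\cdot+V)$. Hence, in the models (1), formula (3) gives the estimators of Comte and Genon-Catalot (2017).

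In all sums over $t$, this variable runs over the powers $2^i$, $i\in\mathbb Z$. Put $p_t=t^\alpha\log^\beta(e/t)$ for $t\le1$ and $p_t=t^{(1-s)/2}$ for $t>1$. Define
$$\Delta_m=m^q\Big[\sum_{1/m\le t\le1}t^{-\gamma}p_t+\Big(\sum_{1<t\le m}t^{-2\gamma}p_t^2\Big)^{1/2}\Big],\qquad \rho_n(s)=\min_{m\ge2}\Big(m^{-s}+\frac{\Delta_m}n\Big).$$

**Proposition 3.1.** *For every cascade, there is a constant $C$ such that, for all $f\in\mathcal F$ and $m\ge2$,*
$$\mathbb E_f\|\hat f_m-f\|^2\le Dm^{-s}+C\Delta_m/n .$$

### 3.2. Minimax rates

Evaluating the sums gives $\Delta_m\asymp m^\nu\log^\lambda m$, with the following exponents.

| Regime | $\nu$ | $\lambda$ |
|---|---|---|
| $\gamma>\alpha$ | $2R+1-\alpha$ | $\beta$ |
| $\gamma=\alpha$ | $q$ | $\beta+1$ |
| $(1-s)/2<\gamma<\alpha$ | $q$ | $0$ |
| $\gamma=(1-s)/2$ | $q$ | $1/2$ |
| $\gamma<(1-s)/2$ | $2k+(1-s)/2$ | $0$ |

**Theorem 3.1.** *For every cascade of steps (A) and (M), every $s>1$ and every $D>0$,*
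$$\mathcal R_n\asymp\rho_n(s)\asymp\Big(\frac{\log^\lambda n}{n}\Big)^{s/(s+\nu)} .$$
*The estimator (3) attains this rate for $m\asymp(n/\log^\lambda n)^{1/(s+\nu)}$.*

**Remark 3.1.** In the first regime, the least favourable perturbation of $f$ lies at distance $1/m$ from the origin, and the exponent does not involve the multiplicative orders. In the last regime, it lies at distance $m$, and the exponent does not involve the additive noises.

### 3.3. Exact constant

**Theorem 3.2.** *Assume that $s>1$ and $(1-s)/2<\gamma<\alpha$. Put $J(f)=\mathbb E_f(Y^{-\gamma})$ and $C_\star=2^{q-1}/(\pi c_\star^2)$. Then $n^{s/(s+q)}\mathcal R_n$ converges to*
$$\mathcal P=\max_{f\in\mathcal F}\ \frac1q\Big[(s+q)(D-|f|_s^2)\Big]^{\frac q{s+q}}\Big[\frac{s\,C_\star J(f)}{s+2q}\Big]^{\frac s{s+q}}\in(0,\infty).\tag{4}$$
*The limit is attained by $\sum_j\lambda_j\hat a_j\varphi_j$, where $\lambda_j=1$ for $j<\sqrt m$, $\lambda_j=(1-(j/m)^{s/2})_+$ otherwise, and $m=\lceil\mu n^{1/(s+q)}\rceil$ for a suitable constant $\mu$.*

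The maximum in (4) reflects a trade-off. The least favourable density uses part of the radius $D$ to increase the noise level $J(f)$, and the remainder for high frequencies.

### 3.4. Adaptive estimation

**Theorem 3.3.** *Let $n'=n$ if $\gamma\le\alpha$, and $n'=n/\log n$ if $\gamma>\alpha$.*

1. *Given the cascade, $D$ and $1<s_0<s_1$, a single estimator has maximal risk $O(\rho_{n'}(s))$ on $\mathcal F_s(D)$ for all $s\in[s_0,s_1]$.*
2. *Let $\gamma>\alpha$, $s>1$ and $\epsilon>0$. If an estimator has risk $O(n^{-\epsilon}\rho_n(s))$ at $f_0$, then its maximal risk on $\mathcal F_s(D)$ is at least $c\rho_{n'}(s)$ for some $c>0$ and all large $n$.*

The hypothesis of part 2 holds for any estimator which is optimal, up to logarithms, on a ball of index larger than $s$. So adaptation costs a logarithm exactly when $\gamma>\alpha$.

## 4. Comparing the orders

Consider a cascade in which two consecutive steps act as $x\mapsto xU+V$. Exchange them, so that they act as $x\mapsto(x+V)U$, and mark the quantities of the new cascade with a prime.

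**Theorem 4.1.** *Let $s>1$. We have $\alpha'\le\alpha$, and $\beta'\ge\beta$ if $\alpha'=\alpha$. Moreover:*

1. *If $(1-s)/2<\gamma<\alpha'$, then $\mathcal R_n'/\mathcal R_n$ has a finite positive limit. This limit is smaller than, equal to or larger than $1$ according as $\gamma<0$, $\gamma=0$ or $\gamma>0$.*
2. *If $\gamma\ge\alpha'$ and $(\alpha',\beta')\ne(\alpha,\beta)$, then $\mathcal R_n'/\mathcal R_n\to\infty$.*
3. *In all other cases, $\mathcal R_n'\asymp\mathcal R_n$.*

Thus, among all arrangements of given noises, applying all multiplications first gives the best rate, and applying all additions first gives the worst.

**Corollary 4.1.** *In the models (1), let $U$ be uniform, let $V$ have a regular density of order $r$, and let $s>\max(1,2-2r)$. Then $\mathcal R_n(T)\asymp n^{-s/(s+r+3/2)}$, and the following holds.*

| Order of $V$ | Order of $\mathcal R_n(W)$ | $\lim\mathcal R_n(W)/\mathcal R_n(T)$ |
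|---|---|---|
| $r<1/2$ | $n^{-s/(s+r+3/2)}$ | in $(0,1)$ |
| $r=1/2$ | $n^{-s/(s+2)}$ | $1$ |
| $1/2<r<3/2$ | $n^{-s/(s+r+3/2)}$ | in $(1,\infty)$ |
| $r=3/2$ | $(\log n/n)^{s/(s+3)}$ | $\infty$ |
| $r>3/2$ | $n^{-s/(s+2r)}$ | $\infty$ |

## 5. Concluding remarks

The Laguerre estimators of the combined models are rate optimal for a suitable dimension. The earlier bounds are larger because they do not use the way the law of $Y$ distributes its mass near $0$ and near infinity. The order of the noises acts through this law.

The lower bound for direct observations quoted as Theorem 3.1 in Comte and Genon-Catalot (2017) is incompatible with our Theorem 3.1, as a single additive step of order $r<1/2$ shows. That bound comes from Belomestny *et al.* (2016), to which a correction appeared in 2017. We do not use it.

We have not treated indices $s\le1$, supersmooth noises, or transforms with zeros. The exact constant is obtained only in the central regime, by an estimator which depends on $s$ and $D$.

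## 6. Proofs

Constants in $\lesssim$ and $\asymp$ may depend on the cascade, on $s$ and $D$, and on fixed auxiliary exponents and cut-off functions. We write $\partial=d/dx$. The symbol $\mathbf 1_{x\asymp t}$ denotes the indicator of $[t/C,Ct]$ for a fixed $C$.

### 6.1. Estimates for Laguerre functions

Let $\mathcal L\psi=-(x\psi')'+x\psi$, so that $\mathcal L\varphi_j=(2j+1)\varphi_j$.

**Lemma 6.1.**

1. *For integers $M,p\ge0$ and $\psi\in S_m$,*
$$\|(1+x/m)^Mx^p\partial^{2p}\psi\|\lesssim m^p\|\psi\|,\qquad\|\partial^p\psi\|_\infty\lesssim m^{p+1/2}\|\psi\| .$$
2. *Every $f\in\mathcal F$ is continuous, with $\|f\|_\infty\lesssim1$ and $\int x^sf^2\lesssim1$.*
3. *Let $2p>s$. Let finitely many $h_i\in C_c^\infty(0,\infty)$ have supports with bounded overlap, and satisfy $\|h_i\|\le c_i$ and $\|\mathcal L^ph_i\|\le\mu_i^pc_i$. Then $|\sum h_i|_s^2\lesssim\sum\mu_i^sc_i^2$.*

*Proof.* (1) The formula $\varphi_j'=-\varphi_j-2\sum_{i<j}\varphi_i$ and the three-term recurrence show that $\partial:S_m\to S_m$ and $x:S_m\to S_{m+1}$ have norm $O(m)$. So does $x\partial^2=x-\partial-\mathcal L$. The first bound follows from the identity
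$$x^p\partial^{2p}=(x\partial^2+(1-p)\partial)^p,$$
which is checked on monomials. The second follows from $|\varphi_j|\le\sqrt2$.

(2) As $s>1$, we have $\sum|a_j(f)|\lesssim1$, which gives the first claims. Split $f$ into dyadic blocks of coefficients, $f^{[i]}\in S_{2^i}$. By (1),
$$2^{ls/2}\|f\mathbf 1_{x>2^l}\|\lesssim\sum_i2^{(l-i)s/2}\min(1,2^{(i-l)M})\ 2^{is/2}\|f^{[i]}\| .$$
Take $M>s/2$ and apply Young's convolution inequality in $\ell^2$.

(3) On the block of coefficients $2^l\le j<2^{l+1}$, use the bound on $\|h_i\|$ when $\mu_i>2^l$ and the bound on $\|\mathcal L^ph_i\|$ otherwise. By bounded overlap, the squared norm of the block is $\lesssim\sum_ic_i^2\min(1,(\mu_i2^{-l})^{2p})$. Multiply by $2^{ls}$ and sum over $l$. □

### 6.2. The forward operator

Step $i$, of order $r$, maps a density $F$ to $K_iF(x)=\int\kappa(x,z)F(z)dz$, where $\kappa(x,z)$ is $v_i(x-z)$ or $x^{-1}v_i(\log(z/x))$. Put $K=K_d\cdots K_1$. By (A) and (M),
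$$|\partial_z^l\kappa(x,z)|\lesssim\frac{\bar\kappa(x,z)}{|x-z|^l},\qquad\bar\kappa(x,z)=\begin{cases}(x-z)^{r-1}\mathbf 1_{z<x}&\text{in case (A)},\\ x^{a-1}z^{-a}(1-x/z)^{r-1}\mathbf 1_{z>x}&\text{in case (M)}.\end{cases}\tag{5}$$
Also $\kappa\gtrsim\bar\kappa$ when $x$ and $z$ are small.

Let $\omega_i(x)=x^{\alpha_i-1}\log^{\beta_i}(e/x)$ for $x\le1$, let $\omega_i(x)=1$ for $x>1$, and put $\omega=\omega_d$. The recursion (2) expresses that
$$\int_0^1\bar\kappa(x,z)\,\omega_{i-1}(z)\,dz\asymp\omega_i(x),\qquad x\le1/2.\tag{6}$$
In case (A), substitute $z=xy$. In case (M), the integral has the order of
$$x^{a-1}\int_x^1z^{\alpha_{i-1}-1-a}\log^{\beta_{i-1}}(e/z)\,dz,$$
which gives the three alternatives of (2). In this case we also have $x^{a-1}\lesssim\omega_i(x)$ on $(0,1]$.

**Lemma 6.2.** *Uniformly in $f\in\mathcal F$, the density $g=Kf$ satisfies $g\lesssim\omega$ and $\int x^sg^2\lesssim1$. Moreover, $Kf_0\gtrsim\omega$ on some interval $(0,x_*]$ with $x_*<1$.*

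*Proof.* We use induction, starting from Lemma 6.1(2). Let $F$ be the density before step $i$.

For $x\le1/2$, (6) gives $K_iF(x)\lesssim\omega_i(x)$; in case (M), the range $z>1$ adds only $O(x^{a-1})$. For $x>1/2$, on the range $|z-x|\le x/2$, both $F$ and the integral of $\kappa(x,\cdot)$ are bounded. On the complement, $\kappa$ is bounded and $\int F\le1$.

For the weighted norm in case (M), Minkowski's inequality gives
$$\|x^{s/2}K_iF\|\le\mathbb E(U^{(s-1)/2})\,\|x^{s/2}F\| .$$
In case (A), it applies to $F\mathbf 1_{x>1}$ with the factor $\mathbb E(1+V)^{s/2}$. The image of $F\mathbf 1_{x\le1}$ is $O(\omega_i)$ and rapidly decreasing, so its weighted norm is bounded too.

The lower bound follows by induction from (6), with the upper limit $1$ replaced by a small constant. □

By the Cauchy-Schwarz inequality, Lemma 6.2 gives
$$\mathbb P_f(Y\asymp t)\lesssim t^{1/2}\|g\mathbf 1_{x\asymp t}\|\lesssim p_t,\qquad\sum_{t>1}\big(\mathbb P_f(Y\asymp t)/p_t\big)^2\lesssim1.\tag{7}$$

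**Lemma 6.3.** *Fix $M$. Let $\zeta$ be bounded and supported in $[-1,1]$, with sufficiently many vanishing moments. For $0<\delta\le t/2$, the function $h=\zeta((\cdot-t)/\delta)$ satisfies*
$$|Kh(x)|\lesssim\delta^R(\delta/t)^k\,(1+|x-t|/\delta)^{-M}\,\omega(x/t).$$

*Proof.* Each $K_i$ preserves vanishing moments, because its adjoint maps polynomials to polynomials of the same degree. After rescaling by $t$, the bounds (5) are unchanged, apart from a factor $t^r$ in case (A). We may therefore take $t=1$. It suffices to prove the following for a large integer $M$ and a step of order $r$: if the moments of $F$ vanish up to order $M$ and
$$|F(z)|\le(1+|z-1|/\delta)^{-M}\omega_{i-1}(z),$$
then
$$|K_iF(x)|\lesssim\delta^r(1+|x-1|/\delta)^{-(M-1-r)}\omega_i(x).\tag{8}$$

Put $\varrho=\max(\delta,|x-1|)$. We first check that
$$\int\bar\kappa(x,z)(1+|z-1|/\varrho)^{-M}\omega_{i-1}(z)\,dz\lesssim\varrho^r\omega_i(x).\tag{9}$$
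For $x\le1/2$, we have $\varrho\asymp1$, and (9) follows from (6), the range $z>1$ adding $O(x^{a-1})$ in case (M). For $x>1/2$, note that $1+|z-1|/\varrho\asymp1+|z-x|/\varrho$. On $1/4\le z\le2x$, we have $\bar\kappa\,\omega_{i-1}\lesssim|x-z|^{r-1}$, which contributes $O(\varrho^r)$. The range $z<1/4$ contributes $O(x^{r-1}(1\wedge\varrho)^M)$, and the range $z>2x$ contributes $O((\varrho/x)^M)$. Both are $O(\varrho^r)$.

If $|x-1|\le\delta$, then (9) gives (8). Otherwise $\varrho=|x-1|$, and (5) gives
$$|\partial_z^l\kappa(x,z)|\lesssim\varrho^{r-1-l}\omega_i(x)\qquad\text{for }|z-1|\le\varrho/4 .$$
Subtract from $\kappa(x,\cdot)$ its Taylor polynomial of degree $M-3$ at $1$, which is orthogonal to $F$. This yields
$$|K_iF(x)|\lesssim\varrho^{r-1}\omega_i(x)\int|F(z)|\Big(\frac{|z-1|}\varrho\Big)^{M-2}dz+\int_{|z-1|>\varrho/4}\bar\kappa(x,z)|F(z)|\,dz .$$
The first term is $\lesssim\varrho^r(\delta/\varrho)^{M-1}\omega_i(x)$. By (9), the second is $\lesssim\varrho^r(\delta/\varrho)^M\omega_i(x)$. This proves (8). □

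### 6.3. The inverse operator

Let $v$ be regular of order $r$. Subtracting a finite combination of the functions $\tau^{r-1+j}e^{-\tau}$ makes $v$ vanish to any prescribed order at $0$. Integration by parts then gives, on $\operatorname{Re}z\ge0$,
$$\mathsf Lv(z)=c(v)(1+z)^{-r}+O(|1+z|^{-r-1}),\qquad|(\mathsf Lv)^{(l)}(z)|\lesssim|1+z|^{-r-l}.\tag{10}$$
As $\mathsf Lv$ has no zero there, its reciprocal is holomorphic in the open half-plane and polynomially bounded. It is therefore the transform of a distribution $w$ supported in $[0,\infty)$. On the imaginary axis, $1/\mathsf Lv$ is a symbol of order $r$.

Put $b=0$ in case (A) and $b=3a/4$ in case (M). The same argument applies to $e^{b\tau}v$, whose convolution inverse is $e^{b\tau}w$. By (T1) in the Appendix, for all $l$ and $M$,
$$|w^{(l)}(\tau)|\lesssim\tau^{-1-r-l}(1+\tau)^{-M}e^{-b\tau},\qquad\tau>0.\tag{11}$$
Consequently, for $0<\varepsilon\le1$ and an integer $l_0>r+1$,
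$$|\langle w,\psi\rangle|\lesssim\varepsilon^{-r}\max_{l\le l_0}\varepsilon^l\sup_{[0,2\varepsilon]}|\psi^{(l)}|+\int_\varepsilon^\infty\frac{e^{-b\tau}|\psi(\tau)|}{\tau^{1+r}(1+\tau)^M}\,d\tau.\tag{12}$$
To see this, split $\psi$ smoothly at scale $\varepsilon$ and apply (11) to the outer part. Extend the inner part to $[-\varepsilon,0]$ by a cut-off Taylor polynomial. Its Fourier transform is at most $C\varepsilon(1+\varepsilon|\xi|)^{-l_0}$ times the maximum in (12). Integrating against $(1+|\xi|)^r$ gives the first term.

Fix $0<\eta<\min(1/4,r_1,\dots,r_d)$. Define
$$\Lambda_{t,i}(x)=\Big(\frac t{t+(x\wedge1)}\Big)^{3\alpha_i/4}\quad(t\le1),\qquad\Lambda_{t,i}(x)=\Big(1\wedge\frac{1+x}t\Big)^s\quad(t>1),$$
and $\Lambda_t=\Lambda_{t,d}$. Summing (7) over dyadic intervals gives
$$\mathbb E_f\Lambda_t^2(Y)\lesssim p_t.\tag{13}$$

**Lemma 6.4.** *Let $0<\delta\le t\wedge1$ and $N=t/\delta$. Let $0\le\Theta\lesssim1$ satisfy $\Theta(y)\le\Theta(x)(1+|x-y|/\delta)^\eta$. Suppose that $\Psi$ is supported in $\{x\asymp t\}$ and that $|\partial^l\Psi|\lesssim\delta^{-l}\Theta$ up to a sufficiently large fixed order. Then*
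$$|Q\Psi(x)|\lesssim\delta^{-R}N^k\big[\Theta(x)\mathbf 1_{x\asymp t}+N^{-\eta}\Lambda_t(x)\big].$$
*If $t\le1$ and $N\le2$, the bound holds without its first term for any $\Psi$ supported in $[0,2t]$ with $|\partial^l\Psi|\lesssim t^{-l}$.*

*Proof.* Call $F$ *local* if it satisfies the hypotheses of the first assertion. Call $G$ *flat at stage $i$* if
$$|\partial^lG(x)|\lesssim((t\wedge1)+x)^{-l}\Lambda_{t,i}(x).$$
For step $i$, of order $r$, put $\sigma=\delta^{-r}$ in case (A) and $\sigma=N^r$ in case (M). We prove two facts:

- if $F$ is local, then $\sigma^{-1}Q_iF$ is a local function plus $N^{-\eta}$ times a function flat at stage $i$;
- if $G$ is flat at stage $i-1$, then $\sigma^{-1}Q_iG$ is flat at stage $i$.

Each step uses finitely many derivatives. The lemma then follows by induction, the function in its last sentence being flat at stage $0$. Let $\vartheta$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

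*Local function, case (A).* Let $F$ be supported in $[t/C,Ct]$. Split $w=w_1+w_2$, with $w_1=\vartheta(4C\tau/t)w$. The part given by $w_1$ is supported in $[t/(2C),Ct]$. Apply (12) to its derivatives with $\varepsilon=\delta$. Since
$$\int_\delta^\infty\tau^{-1-r}(1+\tau/\delta)^\eta d\tau\lesssim\delta^{-r},$$
this part is $\sigma$ times a local function. The part given by $w_2$ vanishes for $x>Ct$. Differentiating the kernel and using (11), we bound its $l$-th derivative by a constant times
$$t^{-r-l}(1+t)^{-s}=\sigma N^{-r}\,t^{-l}(1+t)^{-s}.$$
So it is $\sigma N^{-r}$ times a flat function.

*Local function, case (M).* Take $w_1=\vartheta w$, which gives a part supported in $\{x\asymp t\}$. The $j$-th derivative in $\tau$ of $\vartheta(\tau)e^{-l\tau}F^{(l)}(xe^{-\tau})$ is $\lesssim\delta^{-l}N^j\Theta(x)(1+N\tau)^\eta$. By (12) with $\varepsilon=1/N$, this part is $\sigma$ times a local function. The other part is $\int w_2(\log(x/z))F(z)\,dz/z$. It vanishes for $x<t/C$, and by (11) its $l$-th derivative is $\lesssim x^{-l}(t/x)^b$. As $b\ge3\alpha_i/4$, it is flat, with coefficient $1=\sigma N^{-r}$.

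*Flat function, case (A).* Use (12) with $\varepsilon=1\wedge(t+x)$. If $t\le1$, the bound on $\partial^lG$ is nonincreasing in $x$, so it is multiplied by at most
$$C\varepsilon^{-r}\lesssim\delta^{-r}\Big(\frac t{t+(x\wedge1)}\Big)^r .$$
This suffices, because $\alpha_i=\alpha_{i-1}+r$. If $t>1$, use $\Lambda_t(x+\tau)\le(1+\tau)^s\Lambda_t(x)$.

*Flat function, case (M).* All $\tau$-derivatives of $e^{-l\tau}G^{(l)}(xe^{-\tau})$ are
$$\lesssim((t\wedge1)+x)^{-l}\Lambda_{t,i-1}(xe^{-\tau})\le((t\wedge1)+x)^{-l}e^{b\tau}\Lambda_{t,i}(x).$$
For $t\le1$, the last inequality uses $\alpha_i=\alpha_{i-1}\wedge a$. For $t>1$, it uses that $\Lambda_t$ is nondecreasing. Apply (12) with $\varepsilon=1$. □

The two flat cases with $t=1$ also prove the stability property used in Section 3.1.

### 6.4. Proof of Proposition 3.1

Let $t_0$ be the power of two in $[1/m,2/m)$. Take the partition of unity
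$$\chi_{t_0}(x)=\vartheta(x/t_0),\qquad\chi_t(x)=\vartheta(x/t)-\vartheta(2x/t)\quad(t>t_0).$$
Put $\delta_t=1\wedge\sqrt{t/m}$, $N_t=t/\delta_t$ and
$$\Gamma_t=\delta_t^{-2R-1}N_t^{2k}=m^qt^{-\gamma}\quad(t\le m),\qquad\Gamma_t=m^{q-\gamma}\,\frac mt\quad(t>m).$$

Let $\psi\in S_m$ with $\|\psi\|=1$. For $t>t_0$, cover $[t/2,2t]$ by consecutive intervals $I_{t,i}\subset[t/2,3t]$ of length $\delta_t$, with centres $x_{t,i}$. For large integers $p$ and $M\ge k+1$, set
$$c_{t,i}^2=(1+t/m)^{2M}\int_{I_{t,i}}\big(\psi^2+\delta_t^{4p}(\partial^{2p}\psi)^2\big),\qquad\Theta_t^2(x)=\sum_i\frac{c_{t,i}^2}{(1+|x-x_{t,i}|/\delta_t)^{2\eta}},$$
and put $\Theta_{t_0}=0$. Lemma 6.1(1) gives $\sum_{t,i}c_{t,i}^2\lesssim1$. The Sobolev inequality on each $I_{t,i}$ gives, for $l<2p$,
$$|\partial^l(\chi_t\psi)|\lesssim(1+t/m)^{-M}\delta_t^{-l-1/2}\,\Theta_t .$$
Also $|\partial^l(\chi_{t_0}\psi)|\lesssim m^{l+1/2}$.

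Apply Lemma 6.4 to each piece. The sets $\{x\asymp t\}$ have bounded overlap, and $\sum_tN_t^{-\eta}\lesssim1$. The Cauchy-Schwarz inequality therefore yields
$$(Q\psi)^2(x)\lesssim\sum_{t\ge t_0}\Gamma_t\big[\Theta_t^2(x)\mathbf 1_{x\asymp t}+N_t^{-\eta}\Lambda_t^2(x)\big].\tag{14}$$

The supremum of the left side over $\psi$ is $\sum_{j<m}(Q\varphi_j)^2(x)$. We use $\Theta_t\lesssim1$, (7), (13), and the Cauchy-Schwarz inequality on the range $1<t\le m$. This gives
$$\sum_{j<m}\mathbb E_f(Q\varphi_j)^2(Y)\lesssim\sum_{t\ge t_0}\Gamma_t\,\mathbb P_f(Y\asymp t)+\max_{t\ge t_0}\Gamma_tp_t\lesssim\Delta_m .$$
The $\hat a_j$ are unbiased, and the squared bias of $\hat f_m$ is at most $Dm^{-s}$. □

We record two further consequences of (14). Since $4\eta<1$, (7) and the Cauchy-Schwarz inequality give
$$\mathbb E_f\big[(1+|Y-x_{t,i}|/\delta_t)^{-2\eta}\mathbf 1_{Y\asymp t}\big]\lesssim p_tN_t^{-2\eta}.$$
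Hence, for unit vectors $\psi\in S_m$,
$$\|Q\psi\|_\infty\lesssim m^q,\qquad\mathbb E_f(Q\psi)^2(Y)\lesssim\sum_{t\ge t_0}\Gamma_tp_tN_t^{-\eta}\lesssim\begin{cases}\Delta_m/\log m&\text{if }\gamma\le\alpha,\\ \Delta_m&\text{if }\gamma>\alpha.\end{cases}\tag{15}$$
The first bound uses $|\gamma|\le q$. In the second, the terms with $t>1$ gain a power of $m$, because $N_t\ge\sqrt m$. The sum over $t\le1$ also gains a power of $m$ if $\gamma<\alpha$, and it is $O(m^q\log^\beta m)$ if $\gamma=\alpha$.

### 6.5. Proof of Theorem 3.1

Only the lower bound remains. Choose $m$ with $\Delta_m/n\asymp m^{-s}$. In the five regimes, in the order of the table, let $\mathcal T$ be the set of powers of two in
$$\{t_0\},\qquad[m^{-1/2},m^{-1/4}],\qquad(x_*/6,x_*/3],\qquad[m^{1/2},m],\qquad(m/2,m].$$

*The central density.* In the first three regimes, put $f_*=f_0$ and $u_t=p_t$. In the last two, fix a density $\phi\in C_c^\infty(0,\infty)$ which is positive on $[1/4,6]$, and put
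$$u_t=\frac{c_1p_t}{\sqrt{|\mathcal T|}},\qquad f_*=\Big(1-\sum_{t\in\mathcal T}u_t\Big)f_0+\sum_{t\in\mathcal T}\frac{u_t}t\,\phi(\cdot/t).$$
For small fixed $c_1$, this is a density, and $|f_*|_s^2\le D/4$ by Lemma 6.1(3).

In all regimes, with $g_*=Kf_*$,
$$\sum_{t\in\mathcal T}\Gamma_tu_t\asymp\Delta_m,\qquad g_*\gtrsim u_t/t\ \text{ on }[t/2,3t]\quad(t\in\mathcal T).\tag{16}$$
In the first three regimes, the second assertion is Lemma 6.2. In the last two, use
$$g_*(y)=\mathbb E\big[A^{-1}f_*((y-B)/A)\mathbf 1_{y>B}\big]\tag{17}$$
and $\mathbb P(A\ge1/2,\ B\le1/4)>0$.

*The perturbations.* Fix a nonzero $\zeta\in C_c^\infty(-1,1)$ with many vanishing moments. For each $t\in\mathcal T$, choose $\lfloor N_t\rfloor$ disjoint open intervals of length $\delta_t$ in $[t,2t]$. Let $h_{t,i}$ be the copies of $\zeta$ rescaled to these intervals, with unchanged height. We claim that
$$\int\frac{(Kh_{t,i})^2}{g_*}\lesssim\frac t{\Gamma_tu_t}.\tag{18}$$

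Outside the first regime, $N_t\ge m^{1/4}$. By Lemma 6.3 and (16), the integral over $[t/2,3t]$ is $\lesssim\delta_t^{2R+1}N_t^{-2k}\,t/u_t$, which is the required bound. For the complement, note that $|h_{t,i}|\le m^Cf_*$. Positivity of $K$ gives $(Kh_{t,i})^2/g_*\le m^C|Kh_{t,i}|$. By Lemma 6.3 with $M$ large, the remaining integral is smaller than any prescribed power of $1/m$.

In the first regime, $\delta_t\asymp t\asymp1/m$, and the last argument disposes of the range $x>x_*$. By Lemmas 6.2 and 6.3, the rest is
$$\lesssim\frac{t^{2R+1}}{\omega(t)}\int_0^{x_*/t}\frac{\omega^2(y)}{(1+y)^{2M}}\,\frac{\omega(t)}{\omega(ty)}\,dy .$$
The last ratio is at most $y^{1-\alpha}$ for $y\le1$ and at most $y^{1+\beta}$ for $y\ge1$. So the integral is bounded, and (18) holds.

*The hypercube.* For a small $c_2>0$, set
$$f_\varepsilon=f_*+\sum_{t,i}\varepsilon_{t,i}H_th_{t,i},\qquad\varepsilon_{t,i}\in\{0,1\},\qquad H_t^2=\frac{c_2\Gamma_tu_t}{nt}.$$
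By (16),
$$\sum_{t,i}H_t^2\|h_{t,i}\|^2\asymp\sum_{t\in\mathcal T}tH_t^2\asymp c_2m^{-s}.\tag{19}$$
Since $t/\delta_t^2+1/\delta_t+t\lesssim m$, we have $\|\mathcal L^ph_{t,i}\|\lesssim m^p\|h_{t,i}\|$. Lemma 6.1(3) gives $|f_\varepsilon-f_*|_s^2\le D/4$ for small $c_2$.

In the first three regimes, $H_t^2\lesssim m^{1-s}\to0$. In the last two, $tH_t^2\asymp c_2m^{-s}/|\mathcal T|$, so $H_t\lesssim\sqrt{c_2}\,u_t/t$. In all cases, $f_\varepsilon\ge f_*/2$ for small $c_2$ and large $n$, and thus $f_\varepsilon\in\mathcal F$.

By (18), the $\chi^2$-divergence between the laws of $Y$ at neighbouring vertices is $O(c_2/n)$. Assouad's lemma (T5) and (19) give $\mathcal R_n\gtrsim m^{-s}$. □

### 6.6. Proof of Theorem 3.2

In this regime, $\sum_tt^{-\gamma}p_t<\infty$, the sum being over all powers of two. By Lemma 6.1(2), the convex set $\mathcal F$ is tight. It is therefore compact in $\mathbb L^2$, and $\mathbb L^2$-convergence in $\mathcal F$ implies $\mathbb L^1$-convergence. By (7), $Y^{-\gamma}$ is uniformly integrable, so $J$ is continuous on $\mathcal F$. As $|\cdot|_s^2$ is lower semicontinuous, the maximum in (4) exists. It is positive, as $f=f_0$ shows.

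**Step 1: exact variance.** We prove that, uniformly in $f\in\mathcal F$,
$$\sum_{j<m}\mathbb E_f(Q\varphi_j)^2(Y)=\big(C_\star J(f)/q+o(1)\big)m^q.\tag{20}$$
Let $\chi=\sum_{\epsilon\le t\le1/\epsilon}\chi_t$. The proof of (14), applied to the other pieces, gives
$$m^{-q}\sum_{j<m}\mathbb E_f\big[Q((1-\chi)\varphi_j)(Y)^2\big]\lesssim\sum_{t\notin[\epsilon,1/\epsilon]}t^{-\gamma}p_t+o(1).\tag{21}$$

On compact subsets of $(0,\infty)$, Fejér's formula (T3) reads
$$\varphi_j(x)=\sqrt{2/\pi}\,(2jx)^{-1/4}\cos(2\sqrt{2jx}-\pi/4)+O(j^{-3/4}).$$
The equation $\mathcal L\varphi_j=(2j+1)\varphi_j$ and interpolation inequalities for derivatives give $\partial^l\varphi_j=O(j^{l/2-1/4})$ there, for all $l$. By interpolation again, the $l$-th derivative of the remainder is $o(j^{l/2-1/4})$.

Apply Lemma 6.4 with $t=1$ and $\delta=j^{-1/2}$. The remainder contributes $o(j^{(q-1)/2})$ to $Q(\chi\varphi_j)$, uniformly on $\mathbb R^+$. So do the flat parts arising from the main term.

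The local part of the main term is obtained by successive convolutions, in the variable $x$ or $\log x$, with the truncated kernels. Their symbols are $1/\mathsf Lv_i(\pm\mathrm i\xi)$ up to rapidly decreasing terms. The local frequency is $\sqrt{2j/x}$ in the variable $x$ and $x\sqrt{2j/x}$ in the variable $\log x$. By (T2) and (10), there is a constant $\theta_0$ such that, uniformly in $x$,
$$Q(\chi\varphi_j)(x)=\chi(x)\,\frac{x^k}{c_\star}\Big(\frac{2j}x\Big)^{\frac{R+k}2}\frac{\sqrt{2/\pi}}{(2jx)^{1/4}}\cos(2\sqrt{2jx}+\theta_0)+o(j^{(q-1)/2}).$$
Comparison with an integral shows that $\sum_{1\le j<m}j^{q-1}\cos(4\sqrt{2jx}+2\theta_0)=o(m^q)$, uniformly on the support of $\chi$. Hence
$$m^{-q}\sum_{j<m}\big(Q(\chi\varphi_j)(x)\big)^2\longrightarrow C_\star\chi^2(x)\,x^{-\gamma}/q$$
uniformly in $x$. Combine this with (21) by Minkowski's inequality and let $\epsilon\to0$. This proves (20).

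**Step 2: upper bound.** The squared bias of the weighted estimator is at most
$$m^{-s}\Big(D-\sum_{j<\sqrt m}j^sa_j^2(f)\Big).$$
By (20) and summation by parts, its integrated variance is at most $(C_\star I_0J(f)+o(1))\,m^q/n$, where
$$I_0=\int_0^1(1-u^{s/2})^2u^{q-1}du=\frac{s^2}{q(s+q)(s+2q)} .$$
Take a convergent subsequence of nearly least favourable densities and apply Fatou's lemma. The upper limit of the normalized maximal risk is then at most $\max_f\Phi(\mu,f)$, where
$$\Phi(\mu,f)=\mu^{-s}(D-|f|_s^2)+\mu^qC_\star I_0J(f).$$
This function is convex in $\log\mu$, and concave and upper semicontinuous in $f$. By (T7),
$$\inf_\mu\max_f\Phi=\max_f\inf_\mu\Phi=\mathcal P,$$
the last equality being a direct minimization. The infimum on the left is attained, because $\Phi(\mu,f_0)\to\infty$ as $\mu$ tends to $0$ or $\infty$.

**Step 3: local coordinates for the lower bound.** Fix $f\in\mathcal F$ with $D_f=D-|f|_s^2>0$ and $f\ge cf_0$ for some $c>0$. By mixing with $f_0$, such densities approach the maximum in (4). By (17) and Fatou's lemma, $g=Kf$ is positive and lower semicontinuous.

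Fix $\epsilon>0$. By monotone convergence along dyadic partitions, there are finitely many intervals $I=[y_I,x_I]\subset(0,\infty)$ with disjoint interiors such that
$$J_1:=\sum_I|I|\,G_I\,x_I^{-q}\ge(1-\epsilon)J(f),\qquad G_I=\inf_{x\in I}x^{2k}g(x)>0 .$$
Choose smooth functions $0\le\chi_I\le1$ supported inside $I$, with $\int\chi_I\ge(1-\epsilon)|I|$.

For a large $m$, consider the pairs $\iota=(I,\xi)$ with $\xi\in(\pi/|I|)\mathbb N$ and $u_\iota:=x_I\xi^2/(2m)\in[\epsilon,1-\epsilon]$. There are $O(\sqrt m)$ of them. Put
$$e_\iota=\sqrt{2/|I|}\,\cos(\xi(x-y_I))\mathbf 1_I,\qquad h_\iota=\partial\Big(\chi_I\sqrt{2/|I|}\ \frac{\sin(\xi(x-y_I))}\xi\Big),\qquad\sigma_\iota^2=\frac{G_I\,\xi^{2q-1}}{c_\star^2}.$$
The $e_\iota$ are orthonormal and $\int h_\iota=0$. We claim that, uniformly in $\iota$,
$$\langle h_\iota,e_\iota\rangle\ge1-\epsilon-o(1),\qquad|h_\iota|_s^2\le(1+o(1))(mu_\iota)^s,\qquad\int\frac{(Kh_\iota)^2}g\le\frac{1+o(1)}{\sigma_\iota^2}.\tag{22}$$

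The first bound holds because $h_\iota=\chi_Ie_\iota+O(1/\xi)$. The second follows by Hölder's inequality from $\|h_\iota\|\le1+o(1)$ and $\|\mathcal L^ph_\iota\|\le(1+o(1))(x_I\xi^2)^p$, with $2p>s$.

For the third, split each $v_i$ smoothly into a part supported close to $0$ and a smooth rapidly decreasing part. The operators $K_i$ are convolutions, acting on $F$ in the variable $x$ or on $xF$ in the variable $\log x$. By integration by parts, the second part of $v_i$ maps a compactly supported oscillating function to a function of $\mathbb L^1$-norm $O(\xi^{-M})$, for every $M$. Later steps do not increase this norm. We apply (T2) and (10) to the first parts and obtain $Kh_\iota=F_1+F_2$, where $\|F_2\|_1=O(\xi^{-M})$ and
$$F_1=c_\star\,\xi^{-R-k}\Big(x^{-k}\chi_I\sqrt{2/|I|}\,\cos(\xi(x-y_I)+\theta_1)+O(1/\xi)\Big).$$
Here $\theta_1$ is a constant, and $F_1$ is supported in a fixed compact subset of $(0,\infty)$. Thus $\int F_1^2/g\le(1+o(1))/\sigma_\iota^2$. Moreover, $|h_\iota|\lesssim f$ gives $|Kh_\iota|\lesssim g$, and therefore $|F_2|\lesssim g$. It follows that $\int F_2^2/g\lesssim\|F_2\|_1$, which proves (22).

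**Step 4: the prior.** Let the $Z_\iota$ be i.i.d. with a symmetric, compactly supported $C^1$ density, of variance $1$ and Fisher information at most $1+\epsilon$. Set
$$H=\sum_\iota\tau_\iota Z_\iota h_\iota,\qquad\tau_\iota^2=\frac{\sigma_\iota^2}n(u_\iota^{-s/2}-1),$$
and define the real number $m$ by
$$\frac{C_\star J_1m^{s+q}}n\cdot\frac s{(s+q)(s+2q)}=(1-\epsilon)D_f.\tag{23}$$
Then $\tau_\iota^2\asymp m^{-s-1/2}$. Hence $\|H\|^2\lesssim m^{-s}$ and $\|H\|_\infty\lesssim m^{1/4-s/2}\to0$. So $f+H$ is a density, and $K(f+H)\ge(1-o(1))g$.

For a continuous function $\phi$, Riemann sums give
$$\sum_\iota\sigma_\iota^2\,\phi(u_\iota)=C_\star J_1m^q\Big(\int_\epsilon^{1-\epsilon}\phi(u)u^{q-1}du+o(1)\Big).\tag{24}$$
With $\phi(u)=u^{s/2}-u^s$, relations (22)–(24) give $\mathbb E|H|_s^2\le(1-\epsilon)D_f+o(1)$.

By Leibniz' rule, Bessel's inequality and Lemma 6.1(3), we have $|\sum z_\iota h_\iota|_s^2\lesssim m^s\sum z_\iota^2$. The quadratic form $Z\mapsto|H|_s^2$ thus has operator norm $O(m^{-1/2})$ and bounded trace. Its variance therefore tends to $0$. The cross term in $|f+H|_s^2$ is centred, with variance $O(m^{-1/2}|f|_s^2)$. Consequently $\mathbb P(f+H\in\mathcal F)\to1$.

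Apply the van Trees inequality (T6) to each coordinate $\langle f+H,e_\iota\rangle$, conditionally on the other variables $Z_{\iota'}$. By Bessel's inequality and (22), the Bayes risk of any estimator is at least
$$\sum_\iota\frac{(1-\epsilon-o(1))^2}{(1+o(1))\,n/\sigma_\iota^2+(1+\epsilon)/\tau_\iota^2}\ \ge\ \Big(\frac{(1-\epsilon)^2}{1+\epsilon}-o(1)\Big)\sum_\iota\frac{\sigma_\iota^2}n\,(1-u_\iota^{s/2}).\tag{25}$$
We may project the estimator onto an $\mathbb L^2$-ball of radius $Cm^{-s/2}$ around $f$ which contains all the $f+H$. The event $\{f+H\notin\mathcal F\}$ then contributes $o(m^{-s})$. So (25) is a lower bound for $\mathcal R_n+o(m^{-s})$.

Finally, use (24), (23) and
$$\int_0^1(1-u^{s/2})u^{q-1}du=\frac s{q(s+2q)} .$$
Letting $n\to\infty$ and then $\epsilon\to0$ gives the expression maximized in (4), evaluated at $f$. □

### 6.7. Proof of Theorem 3.3

(1) The constants of Section 6.4 are uniform for $s\in[s_0,s_1]$. Let $m(s)$ attain the minimum which defines $\rho_{n'}(s)$. Then $\log m(s)\asymp\log n$, and $m(s)^q/n\le\rho_{n'}(s)\lesssim n^{-c}$ for some $c>0$.

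The norm $\|\hat f_m-\mathbb E\hat f_m\|$ is the supremum of the centred empirical means of $Q\psi$ over the unit ball of $S_m$. Apply (T4) with $x=2\log n$, together with the variance bound of Section 6.4 and (15). There is a constant $C_1$ such that
$$\mathbb P_f\big(\|\hat f_{m(s)}-f\|^2>C_1\rho_{n'}(s)\big)\le n^{-2},\qquad f\in\mathcal F_s(D),\ s\in[s_0,s_1].$$

For $\sigma$ in the grid $s_0+\mathbb N/\log n$, restricted to $[s_0,s_1]$, let $\mathcal B_\sigma$ be the closed ball with centre $\hat f_{m(\sigma)}$ and squared radius $C_1\rho_{n'}(\sigma)$. Take the largest $\sigma$ for which
$$\{h:\|h\|^2\le2+D\}\cap\bigcap_{\sigma'\le\sigma}\mathcal B_{\sigma'}$$
is nonempty. The estimator is the element of least norm of this set, or $0$ if there is no such $\sigma$.

Let $f\in\mathcal F_s(D)$, and let $\sigma$ be the last grid point not exceeding $s$. The classes are nested, so $f$ belongs to the above set with probability $1-O(n^{-2}\log n)$. On this event, the loss is at most $4C_1\rho_{n'}(\sigma)$. This is $O(\rho_{n'}(s))$, because $m(s)^{s-\sigma}\lesssim1$. On the complement, the loss is bounded.

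(2) Use the construction of the first regime in Section 6.5, with $n'$ in place of $n$. It gives $f_1\in\mathcal F$ such that
$$\|f_1-f_0\|^2\asymp c_2\,\rho_{n'}(s),\qquad\chi^2(Kf_1,Kf_0)\le Cc_2\log n/n .$$
Let $E=\{\|\hat f-f_0\|\ge\|f_1-f_0\|/2\}$. Markov's inequality gives $\mathbb P_{f_0}(E)=O(n^{-\epsilon})$. By the Cauchy-Schwarz inequality, $\mathbb P_{f_1}(E)^2\le n^{Cc_2}\,\mathbb P_{f_0}(E)$, which tends to $0$ when $Cc_2<\epsilon$. Outside $E$, we have $\|\hat f-f_1\|\ge\|f_1-f_0\|/2$. □

### 6.8. Proof of Theorem 4.1 and Corollary 4.1

Use the same variables in both cascades. We have $(x+V)U<xU+V$, and later steps are strictly increasing, so $Y'<Y$ almost surely. Comparing $\mathbb P_{f_0}(Y'\le t)$ and $\mathbb P_{f_0}(Y\le t)$ through Lemma 6.2 gives the first assertion.

The numbers $R$, $k$ and $c_\star$ are unchanged by the exchange. Parts 2 and 3 are then read from Theorem 3.1. In part 1, Theorem 3.2 applies to both cascades. For every $f$, the difference $J'(f)-J(f)$ has the sign of $\gamma$. The maxima in (4) are attained and positive, so $\mathcal P'-\mathcal P$ has that sign too.

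In the models (1), $\gamma=r-1/2$ and $q=r+3/2$. The recursion (2) gives $(\alpha,\beta)=(1+r,1)$ for $T$ and $(1,0)$ for $W$. The condition $\gamma>(1-s)/2$ reads $s>2-2r$. The corollary follows from Theorems 3.1 and 4.1. □

## Appendix A. Classical tools

A *symbol of order $r$* is a smooth function $\mathsf a$ on $\mathbb R$ such that $|\mathsf a^{(l)}(\xi)|\le C_l(1+|\xi|)^{r-l}$ for all $l$.

**(T1) Kernels of symbols** ([18], Chapter VI, §4). If $r>0$, the inverse Fourier transform of a symbol of order $r$ is smooth away from $0$. Its $l$-th derivative is $O(|\tau|^{-1-r-l}(1+|\tau|)^{-M})$ for all $l$ and $M$.

**(T2) Action on oscillating functions** ([16], §18). Let $\mathsf a$ be a symbol of real order $r$. Let $\phi$ be real and smooth, with $\phi'\ne0$ near a compact interval $I$. Uniformly for $h$ in a bounded subset of $C_c^\infty(I)$, as $\lambda\to\infty$,
$$e^{-\mathrm i\lambda\phi}\,\mathsf a(-\mathrm i\partial)(he^{\mathrm i\lambda\phi})=\mathsf a(\lambda\phi')\,h+O(\lambda^{r-1})\quad\text{in }C^\infty(I).$$

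**(T3) Fejér's formula** ([19], Theorem 8.22.1). Uniformly on compact subsets of $(0,\infty)$,
$$e^{-x/2}L_j(x)=\pi^{-1/2}(jx)^{-1/4}\cos(2\sqrt{jx}-\pi/4)+O(j^{-3/4}).$$

**(T4) Talagrand's inequality** ([3]). Let $Z$ be the supremum of the absolute centred empirical means of an i.i.d. $n$-sample, over a separable class of functions bounded by $M$ and with variances at most $\sigma^2$. For a universal constant $C$, with probability at least $1-e^{-x}$,
$$Z\le C\big(\mathbb EZ+\sigma\sqrt{x/n}+Mx/n\big).$$

**(T5) Assouad's lemma** ([20], Section 2.7.2, applied coordinatewise). Let $f_\varepsilon=f_*+\sum_i\varepsilon_ih_i$, with $\varepsilon_i\in\{0,1\}$ and disjointly supported $h_i$. Suppose that the laws of one observation at neighbouring vertices have $\chi^2$-divergence at most $1/n$. Then the minimax squared $\mathbb L^2$-risk from $n$ observations is at least $c\sum_i\|h_i\|^2$, for a universal $c>0$.

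**(T6) The van Trees inequality** ([11]). Let a real parameter have a compactly supported $C^1$ prior density with Fisher information $\mathcal I_0$. Let the model be regular, with Fisher information at most $\mathcal I$. The Bayes quadratic risk for an affine function of the parameter with slope $c$ is at least $c^2/(\mathcal I+\mathcal I_0)$.

**(T7) Sion's theorem** ([17]). Let $\Phi(y,f)$ be convex and continuous in $y\in\mathbb R$. Let it be concave and upper semicontinuous in $f$ on a compact convex set. Then $\inf_y\max_f\Phi=\max_f\inf_y\Phi$.
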